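# Can the Proximal Sampler Be Accelerated from a Cold Start?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from $\pi\propto\exp(-\frac12x^\top Qx-g(x))$, where $Q\succeq0$ and $g$ is an arbitrary convex function, possibly nonsmooth, nonseparable or infinite outside a convex set. We replace most random draws of the proximal sampler by measure-preserving reflections and prove the two rates of accelerated proximal optimization in Kullback–Leibler (KL) divergence. After $k$ steps of size $h$ the error is $O(W_2^2/(hk^2))$, where $W_2$ is the initial Wasserstein distance. Under a Talagrand inequality with constant $\alpha$, the error decays exponentially on the time scale $1+(\alpha h)^{-1/2}$. Both bounds are dimension-free and hold from any starting point. As an application, the posterior of a linear inverse problem with any log-concave prior can be sampled with $\widetilde O(\sqrt\kappa)$ matrix-vector products, which matches the lower bound for Gaussians.

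## 1 Introduction

Proximal methods let a convex optimizer treat a nonsmooth term as a single primitive, and their accelerated versions are well understood. Momentum improves the error after $k$ steps from $1/k$ to $1/k^2$, and the dependence on the condition number from $\kappa$ to $\sqrt\kappa$ [3, 11]. These guarantees hold from any initial point and do not involve the dimension.

The corresponding method for sampling is the proximal sampler of Lee, Shen and Tian [13]. Chen, Chewi, Salim and Wibisono [7] showed that it has the *unaccelerated* rates in KL divergence, and asked whether it has an accelerated version. For composite potentials with a general smooth part, $\widetilde O(\kappa\sqrt d)$ proximal steps suffice [14]. When the smooth part is quadratic, an exact Gaussian augmentation [17] removes the polynomial dependence on $d$, but the bound remains linear in $\kappa$, as in the analysis of probit regression in [2].

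Acceleration is known in several neighboring settings. Gaussians can be sampled with $\widetilde O(\sqrt\kappa)$ matrix-vector products [8, 10]. Accelerated KL rates hold for the exact underdamped Langevin and randomized Hamiltonian dynamics of smooth convex potentials [4, 15, 18, 19]. The proximal bouncy particle sampler [6] is accelerated from a warm start. Like the subpolynomial query bound of [21], it requires the whole potential to be smooth. Two recent preprints study reflected proximal dynamics [24] and a dimension-free ballistic Gibbs sampler for conditionally conjugate models [25]; we have not made a detailed comparison with these two.

A warm start is a substantial assumption, since natural initializations have $\chi^2$ divergence exponential in $d$. We therefore ask whether a proximal sampler can attain the accelerated rates from a single point, with no smoothness or product structure, and with a step size independent of the dimension.

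We show that it can (Theorem 1). To our knowledge this is the first such guarantee, for either the $1/k^2$ rate or the $\sqrt\kappa$ rate. The algorithm reflects a point through the proximal distribution instead of resampling it. Some such change of primitive is necessary, because fresh proximal samples alone cannot give acceleration (Proposition 2).

The idea of reflecting is old. It is overrelaxation [1, 20], performed in Gaussian coordinates as Brown and Woch proposed [5] and interrupted by occasional resampling [23]. Our contribution is the analysis. As in the hypocoercive argument of Ma et al. [16], we track KL divergence on an extended space and add a correction to compensate for degenerate dissipation. From Lu [15] we take the idea of recovering the missing dissipation from the second derivative of a squared Wasserstein distance. Our chain makes finite jumps through a nonsmooth potential, so there is no such derivative to compute. We prove a second-*difference* inequality instead, by combining the Kim–Milman flow [12] with Fathi's symmetrized Talagrand inequality [9].

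## 2 Preliminaries

### 2.1 Problem setting

The target is $\pi\propto\exp(-\frac12x^\top Qx-g(x))$ on $\mathbb R^d$, and $h>0$ is the step size.

**A1.** The function $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and its domain has nonempty interior. The matrix $Q$ is symmetric with $0\preceq Q\preceq I/h$. The density $\pi$ is normalizable.

Taking $Q=0$ covers every log-concave density, with every step size. The next assumption is used only for the exponential rate.

**A2.** For some $\alpha>0$ and all $\rho$, we have $W_2^2(\rho,\pi)\le\frac2\alpha\mathrm{KL}(\rho\|\pi)$.

Assumption A2 follows from $\alpha$-strong log-concavity, or from a log-Sobolev inequality with constant $\alpha$ [22].

Rescaling $x$ by $h^{-1/2}$ replaces $(Q,\alpha,W_2^2)$ by $(hQ,h\alpha,W_2^2/h)$. **We set $h=1$ except where $h$ is displayed.**

### 2.2 KL divergence and transport distances

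We write $\gamma=\mathcal N(0,I)$, $m_\rho$ for the mean of $\rho$, and $S$ for differential entropy. We put $|x|_M^2=x^\top Mx$. The 2-Wasserstein distance for this norm is $W_M$, and $W=W_I=W_2$. Inside a distance or divergence, a random vector stands for its law. The Bregman divergence of $f$ is $\mathrm{Br}_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$.

We use three known facts about laws with finite second moments.

**F1** (Talagrand; see [22]). If $\mu$ is $\tau^{-1}$-strongly log-concave, possibly on an affine subspace, then its covariance is at most $\tau I$ and
$$|m_\rho-m_\mu|^2\le W^2(\rho,\mu)\le2\tau\,\mathrm{KL}(\rho\|\mu).$$

**F2** (Fathi [9]). For all $\rho,\rho'$,
$$\tfrac12W^2(\rho,\rho')+\langle m_\rho,m_{\rho'}\rangle\le\mathrm{KL}(\rho\|\gamma)+\mathrm{KL}(\rho'\|\gamma).$$
Fathi states this for centered $\rho$. The displayed form follows by centering both laws.

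**F3** (Brenier, McCann; see [22]). A coupling is $W$-optimal exactly when it is concentrated on the subdifferential of a convex function. If the first marginal has a density, the optimal coupling is induced by a map. Differential entropy is concave along the linear interpolation of an optimal coupling. After a linear change of variables, the same statements apply to $W_M$ for $M\succ0$.

### 2.3 Gaussian coordinates for a proximal step

For $\tau>0$ define
$$\Pi_\tau(y,dx)\propto e^{-|x-y|^2/(2\tau)-g(x)}dx,\qquad V_\tau(y)=-\ln\mathbb E_{\xi\sim\gamma}\,e^{-g(y+\sqrt\tau\xi)},$$
and write $\Pi=\Pi_1$. A draw from $\Pi_\tau(y)$ is the sampling counterpart of a proximal step, and is called a restricted Gaussian oracle in [13].

The law $\Pi_\tau(y)$ has mean $y-\tau\nabla V_\tau(y)$ and covariance $\tau I-\tau^2\nabla^2V_\tau(y)$. Hence F1 gives $0\preceq\nabla^2V_\tau\preceq I/\tau$. The covariance bound in this exponential family also gives $\mathrm{KL}(\Pi_\tau(y)\|\Pi_\tau(y'))\le|y-y'|^2/(2\tau)$. By F1 again, the kernel $\Pi_\tau$ does not increase $W$.

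Fix $y$, and let $T_{y,s}(z)=z_s$ solve
$$\frac{dz_s}{ds}=-\nabla V_{1-s^2}(y+sz_s),\qquad z_0=z,\quad 0\le s<1.\tag{1}$$
This is the Kim–Milman flow [12] in a convenient time scale. It depends on $g$ but not on $Q$.

**Lemma 1.** *Let $\lambda_s=-\frac14\ln(1-s^2)$ and $F_{y,s}=\mathrm{id}-T_{y,s}$.*

*(a) The map $T_{y,s}$ is a diffeomorphism that sends $\gamma$ to $p_{y,s}(dz)=e^{V_1(y)-V_{1-s^2}(y+sz)}\gamma(dz)$.*

*(b) For $0<s<1$,*
$$|T_{y,s}z-T_{y,s}z'|^2+\lambda_s^{-1}|F_{y,s}z-F_{y,s}z'|^2\le|z-z'|^2,\qquad |T_{y,s}z|\le|\nabla V_1(y)|+|z|+\sqrt d.$$

*(c) The limit $T_y=\lim_{s\uparrow1}T_{y,s}$ exists everywhere and is injective on a set of full $\gamma$-measure. If $z\sim\gamma$, then $y+T_yz\sim\Pi(y)$.*

The proof is in Appendix A.

## 3 Reflection as Accelerated Proximal Descent

### 3.1 The proximal sampler

Let $B=I-Q$. Draw $x\sim\pi$ and $y\mid x\sim\mathcal N(Bx,B)$. Call the joint law $\bar\pi$ and its $y$-marginal $\nu$. Then
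$$\bar\pi(dx,dy)\propto e^{\langle x,y\rangle-|x|^2/2-g(x)}\,dx\;\mathcal N(0,B)(dy),\tag{2}$$
so $x\mid y\sim\Pi(y)$. This remains true when $B$ is singular.

A *Gibbs step* draws $y$ given $x$ and then a new $x$ given $y$. For $Q=0$ this is the proximal sampler. An algorithm that only takes fresh proximal draws cannot improve on its linear dependence on $1/(\alpha h)$.

**Proposition 2.** *Let $Q=0$. Suppose an algorithm learns about $g$ only through $n$ fresh draws from $\Pi_\tau(y)$, with $y$ and $\tau\le h$ chosen adaptively. If its output is within total variation $1/12$ of the target for both $\mathcal N(0,1/\alpha)$ and $\mathcal N(2/\sqrt\alpha,1/\alpha)$, then $n\ge1/(4\alpha h)$.*

The proof is in Appendix C.

### 3.2 The reflected sampler

Define the *proximal reflection*
$$R_y(x)=y+T_y\big(-T_y^{-1}(x-y)\big),$$
and let it be the identity on the null set where this is undefined. By Lemma 1, the maps
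$$(x,y)\mapsto(R_y(x),y),\qquad (x,y)\mapsto(x,2Bx-y)$$
are both involutions almost everywhere, and both preserve $\bar\pi$.

If $g$ is a sum over coordinates, then $T_y$ is coordinatewise increasing. In that case $R_y(x)_i=G_i^{-1}(1-G_i(x_i))$, where $G_i$ is the distribution function of the $i$th marginal of $\Pi(y)$. For general $g$, one runs (1) backward, changes the sign, and runs it forward.

> **Algorithm 1: one cycle of length $N$, from input $x$**
>
> 1. Draw $K$ uniformly from $\{1,\dots,N\}$. Set $u_0=x$ and draw $u_1\sim\mathcal N(Bx,B)$.
> 2. For $j=1,\dots,K-1$, set $u_{j+1}=R_{u_j}(u_{j-1})$ if $j$ is odd, and $u_{j+1}=2Bu_j-u_{j-1}$ if $j$ is even.
> 3. Output $u_K$ if $K$ is even, and a fresh draw from $\Pi(u_K)$ if $K$ is odd.

Denote this kernel by $\mathsf P_N$. It preserves $\pi$ exactly. It uses at most $N+1$ *operations*, each of which is a draw or a reflection. The Gibbs step is $\mathsf P_1$.

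### 3.3 A Lyapunov functional

Accelerated proximal methods are analyzed through a squared distance plus $k^2$ times the objective gap [3]. We use the same form on probability measures. Put $\eta=2^{-16}$ and $M=I-\eta Q$, and define
$$\mathcal L_N[\rho]=W_M^2(\rho,\pi)+12N^2\,\mathrm{KL}(\rho\|\pi).$$

**Proposition 3.** *Assume A1 and let $c=2^{-25}$. For every $N\ge2$ and every $\rho$ with $\mathcal L_N[\rho]<\infty$,*
$$\mathcal L_N[\rho\mathsf P_N]\le\mathcal L_N[\rho]-12cN^2\,\mathrm{KL}(\rho\|\pi).$$

Thus $O(N)$ operations give a decrease of order $N^2$ times the objective. We have not optimized the numerical constants.

## 4 Convergence of the Reflected Sampler

**Theorem 1.** *Assume A1. Start from any law $\rho_0$ with finite second moment, for example a point mass. Take one Gibbs step, followed by $n\ge1$ cycles of lengths $N_1,\dots,N_n$. Let $\rho_n$ be the resulting law, and let $k=2+\sum_i(N_i+1)$, which bounds the number of operations.*

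*(a) If $N_i=2^{\lceil ci/3\rceil}$, then for a universal constant $C$,*
$$\mathrm{KL}(\rho_n\|\pi)\le\frac{C\,W^2(\rho_0,\pi)}{hk^2}.$$

*(b) If A2 holds and $N_i=1+\lceil(\alpha h)^{-1/2}\rceil$, then*
$$\mathrm{KL}(\rho_n\|\pi)\le\frac{W^2(\rho_0,\pi)}{h}\,e^{-cn/2}.$$

In a linear inverse problem with Gaussian noise, $g$ is the prior potential plus a linear term. A product with $Q$ costs one application of the forward operator and one of its adjoint.

**Corollary 1.** *Suppose A1 holds with $h=1/L$ and A2 holds, and put $\kappa=L/\alpha$. Suppose $g$ is known and $Q$ is accessible only through matrix-vector products. For any $x_0$ and $\epsilon\in(0,1)$, let*
$$\Lambda=\ln\frac{2+d+L\,\mathbb E_\pi|x-x_0|^2}{\epsilon}.$$
*Then $O((\sqrt\kappa+\Lambda)\Lambda)$ products suffice to sample $\pi$ within total variation $\epsilon$.*

Centered Gaussians already require $\widetilde\Omega(\min\{\sqrt\kappa\ln d,\,d\})$ products [8]. The corollary is therefore optimal up to logarithmic factors when $\sqrt\kappa\le d$. It covers total variation priors, nuclear norm priors and convex constraints.

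For a fully explicit example, consider probit regression with design $\mathsf X$ and prior $\mathcal N(0,\Sigma)$. The latent variables have $Q=(I+\mathsf X\Sigma\mathsf X^\top)^{-1}$, and $g$ is the convex indicator of an orthant. Theorem 1(b) replaces the factor $2+\|\mathsf X\Sigma\mathsf X^\top\|$ in the KL mixing time of [2] by a constant times its square root.

We prove the theorem in three stages: one proximal step, one cycle, and the full run.

### 4.1 One proximal step

The reflections reuse their randomness, so the Gaussian coordinate $z$ need not be Gaussian or independent of $y$. The next proposition separates two effects of this. The conditional mean of $z$ acts as a momentum. Every other deviation costs only a constant times a conditional KL divergence.

**Proposition 4.** *Let $(y,z)$ be square integrable with $H=\mathrm{KL}((y,z)\|\nu\otimes\gamma)<\infty$. Put*
$$x=y+T_yz,\qquad e=\mathbb E[z\mid y],\qquad D=H-\mathrm{KL}(y\|\nu),\qquad D'=H-\mathrm{KL}(x\|\pi).$$
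*Then*
$$\tfrac12W_M^2(x,\pi)\le\tfrac12W^2(y+e,\nu)-\frac\eta{10}H+3D+D'.$$

By Lemma 1(c), $H=\mathrm{KL}((x,y)\|\bar\pi)$. So $D$ and $D'$ are the two conditional divergences of this pair, and both lie in $[0,H]$. Write $\delta=D+D'$.

We interpolate between $y+e$ and $x$. For $s\in(0,1)$, set $t=s^2$, $\ell=1/(1-t)$, $V=V_{1-t}$, and
$$\zeta=T_{y,s}z,\qquad X=y+s\zeta,\qquad r=(1-s)e,\qquad Y=X+r.$$
The function $V$ is convex and $\ell$-smooth. By (1) and F1,
$$\frac{dY}{ds}=\zeta-e-s\nabla V(X),\qquad \ell\,\mathbb E|r|^2\le\mathbb E|e|^2\le2D.\tag{3}$$

The stationary counterpart of $Y$ is $X^*=y^*+sT_{y^*,s}z^*$, with $(y^*,z^*)\sim\nu\otimes\gamma$. By (2) and Lemma 1(a), the law of $(y^*,X^*)$ is proportional to
$$e^{|y|^2/2-|x-y|^2/(2t)-V(x)}\,\mathcal N(0,B)(dy)\,dx.$$
Put $Q_t=Q(B+tQ)^{-1}$ and $C_t=I-tQ_t$. Completing the square in an eigenbasis of $Q$ gives
$$X^*\sim\pi_s\propto e^{-U},\qquad U(x)=\tfrac12|x|_{Q_t}^2+V(x),\qquad y^*\mid X^*\sim\mathcal N(C_tX^*,tC_t).\tag{4}$$
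Note that $Q\preceq Q_t\preceq Q/t$ and $0\preceq C_t\preceq I$.

We need two lemmas, both proved in Appendix B. The first carries F2 along the flow. It is essential that $\mathrm{KL}(\omega\|p_{y,s})$ appears with coefficient exactly one.

**Lemma 5.** *Fix $y$ and $s$. Let $Z$ have mean $e_0$ and $D_0=\mathrm{KL}(Z\|\gamma)<\infty$, and put $\zeta_0=T_{y,s}Z$. For every square integrable $\omega$,*
$$\tfrac12W^2(\zeta_0,\omega)+\langle e_0,\mathbb E\omega-\mathbb E\zeta_0\rangle\le\mathrm{KL}(\omega\|p_{y,s})+(1+\lambda_s)D_0.$$

**Lemma 6.** *Let $H_s=\mathrm{KL}(Y\|\pi_s)$. Then*
$$H-9D-2D'\le H_s\le\frac{4H}t,\qquad \mathbb E\big|\mathbb E[y\mid Y]-C_tY\big|^2\le24\delta.$$

**Proof of Proposition 4.** Let $\varepsilon=\eta s^4$, $M_s=I-\varepsilon Q$, and $\Phi(s)=\frac12W_{M_s}^2(Y,\pi_s)$. By Lemma 1 and dominated convergence, $\Phi$ extends continuously to $[0,1]$, with
$$\Phi(0)=\tfrac12W^2(y+e,\nu),\qquad\Phi(1)=\tfrac12W_M^2(x,\pi).$$
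On $(0,1)$, the curves $Y$ and $X^*$ are continuously differentiable in $L^2$, because $\nabla V$ has linear growth locally uniformly in $s$. Hence $\Phi$ is locally Lipschitz there. Fix $s$ at which it is differentiable.

*Step 1: the derivative.* Since $H_s<\infty$, the vector $Y$ has a density. Let $P\sim\pi_s$ be its image under the $W_{M_s}$-optimal map, and put $\Delta=Y-P$.

Draw $(y^*,z^*)$ from its conditional law given $X^*=P$, conditionally independently of $(y,z)$. This couples the two curves at all times, and the coupling is optimal at time $s$. Its cost therefore has the same derivative as $\Phi$ at $s$. By (4), the conditional mean velocity of $X^*$ is $sQ_tP-s\nabla V(P)$. With $A=\mathbb E|\Delta|_Q^2$, we obtain
$$\Phi'(s)=\mathbb E\langle\Delta,w\rangle-\varepsilon\,\mathbb E\langle Q\Delta,w\rangle-2\eta s^3A,\tag{5}$$
where $w=\zeta-e-s\nabla V(X)-sQ_tP+s\nabla V(P)$.

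*Step 2: decomposing $H_s$.* Define
$$b=\mathbb E\,\mathrm{Br}_V(X,P),\qquad J=\mathbb E\langle\nabla U(P),\Delta\rangle+S(P)-S(Y).$$
For $\theta\in(0,1)$, nonnegativity of $\mathrm{KL}(P+\theta\Delta\|\pi_s)$ and F3 give
$$\mathbb E[U(P+\theta\Delta)-U(P)]\ge S(P+\theta\Delta)-S(P)\ge\theta\,(S(Y)-S(P)).$$
Dividing by $\theta$ and letting $\theta\downarrow0$ shows that $J\ge0$. Moreover,
$$H_s=\mathbb E[U(Y)-U(P)]+S(P)-S(Y)=J+\mathbb E\,\mathrm{Br}_V(Y,P)+\tfrac12\mathbb E|\Delta|_{Q_t}^2.$$

A nonnegative $\ell$-smooth function $f$ satisfies $|\nabla f|^2\le2\ell f$, and hence $f(u\pm r)\le2f(u)+\ell|r|^2$. Apply this to $f=\mathrm{Br}_V(\cdot,P)$, and use (3) and Lemma 6:
$$J+2b+\frac At\ge H_s-2D\ge H-11\delta,\tag{6}$$
$$A\le2H_s\le\frac{8H}t,\qquad b\le2H_s+2D\le\frac{10H}t.\tag{7}$$

*Step 3: the first term of (5).* Condition on $y$, and write $D_y=\mathrm{KL}(\mathrm{law}(z\mid y)\|\gamma)$, so that $\mathbb ED_y=D$. Put $\omega=(P-r-y)/s$, so that $\Delta=s(\zeta-\omega)$.

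By F3, the conditional coupling of $(\zeta,\omega)$ is still $W_{M_s}$-optimal. Since $M_s\preceq I$, we have, conditionally on $y$,
$$\mathbb E|\zeta-\omega|^2\le W^2(\zeta,\omega)+\frac\varepsilon t\,\mathbb E|\Delta|_Q^2.$$
We also have the conditional identities
$$\mathbb E\langle\zeta-\omega,\zeta-e\rangle=\tfrac12\mathbb E|\zeta-\omega|^2+\langle e,\mathbb E\omega-\mathbb E\zeta\rangle+\tfrac12\mathbb E\big[|\zeta|^2-|\omega|^2\big],$$
$$\mathrm{KL}(\omega\|p_{y,s})-D_y=\tfrac12\mathbb E\big[|\omega|^2-|\zeta|^2\big]+\mathbb E[V(P-r)-V(X)]+S(\zeta)-S(\omega).$$
Combine these three displays with Lemma 5. The second moments cancel. Averaging over $y$ gives
$$\frac1s\mathbb E\langle\Delta,\zeta-e\rangle\le\mathbb E[V(P-r)-V(X)]+S(Y\mid y)-S(P\mid y)+(2+\lambda_s)D+\frac{\varepsilon A}{2t}.\tag{8}$$

Since $P$ is a function of $Y$, it has no more mutual information with $y$ than $Y$ does. Thus
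$$S(Y\mid y)-S(P\mid y)\le S(Y)-S(P).$$
All these entropies are finite. For $S(Y\mid y)$ this follows from $D<\infty$, and the mutual information bound then gives it for $S(P\mid y)$.

Convexity gives $-\langle\Delta,\nabla V(X)\rangle\le V(P-r)-V(X)$. Also $-Q_tP+\nabla V(P)=-\nabla U(P)+2\nabla V(P)$, and
$$V(P-r)-V(X)+\langle\nabla V(P),\Delta\rangle=\mathrm{Br}_V(P-r,P)-\mathrm{Br}_V(X,P)\le\tfrac\ell2|r|^2-\mathrm{Br}_V(X,P).$$
Together with (8) and (3), these yield
$$\mathbb E\langle\Delta,w\rangle\le-s(J+2b)+s(4+\lambda_s)D+\frac{\varepsilon A}{2s}.\tag{9}$$

*Step 4: the second term of (5).* Because $\zeta-e=(Y-y-e)/s$,
$$w=\frac{C_tY-y-e}s+sQ_t\Delta-s\big(\nabla V(X)-\nabla V(P)\big).$$
We have
$$QQ_t\succeq0,\qquad \mathbb E|Q\Delta|^2\le A,\qquad \mathbb E|\nabla V(X)-\nabla V(P)|^2\le2\ell b.$$
Since $\Delta$ is a function of $Y$, we may replace $y$ by $\mathbb E[y\mid Y]$ in the first summand of $w$. Lemma 6 and (3) then give
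$$\begin{aligned}
-\varepsilon\,\mathbb E\langle Q\Delta,w\rangle&\le\frac\varepsilon s\sqrt A\,\big(\sqrt{24\delta}+\sqrt{2\delta}\big)+\varepsilon s\sqrt{2\ell Ab}\\
&\le\frac\varepsilon s\Big(\frac A2+20\delta\Big)+\varepsilon s\sqrt{2\ell Ab}.
\end{aligned}\tag{10}$$

*Step 5: integration.* Substituting (9) and (10) into (5),
$$\Phi'(s)\le-\big[s(J+b)+\eta s^3A\big]+\big[\eta s^5\sqrt{2\ell Ab}-sb\big]+s(4+\lambda_s)D+20\eta s^3\delta.$$
The first bracket is at least $\eta s^5(J+2b+A/t)$, which by (6) is at least $\eta s^5(H-11\delta)$.

We bound the second bracket in two ways. Maximizing over $b$ and using (7) gives $\frac12\eta^2s^9\ell A\le4\eta^2s^7\ell H$. Dropping $-sb$ and using (7) gives $13\eta s^3\sqrt\ell\,H$. The bracket is at most the geometric mean of these two bounds, hence at most $8\eta^{3/2}s\ell^{3/4}H$.

Finally, $\int_0^1s\ell^{3/4}ds=2$ and $\int_0^1s\lambda_s\,ds=1/8$. Therefore
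$$\Phi(1)-\Phi(0)\le-\Big(\frac\eta6-16\eta^{3/2}\Big)H+\frac{17}8D+7\eta\delta\le-\frac\eta{10}H+3D+D'.\qquad\blacksquare$$

### 4.2 One cycle

**Proof of Proposition 3.** Let $u_0\sim\rho$ and $H=\mathrm{KL}(\rho\|\pi)$, and generate the whole sequence $u_0,\dots,u_N$. The reflections are measure-preserving involutions. Hence every adjacent pair, with its even-indexed member first, has divergence exactly $H$ from $\bar\pi$. The Gaussian coordinates of these pairs are square integrable by F1. By Lemma 1(b) and induction, so are all the $u_j$.

Define
$$\begin{aligned}
a_j&=\tfrac12W_M^2(u_j,\pi),& d_j&=H-\mathrm{KL}(u_j\|\pi)&&\text{for even }j,\\
a_j&=\tfrac12W^2(u_j,\nu),& d_j&=H-\mathrm{KL}(u_j\|\nu)&&\text{for odd }j.
\end{aligned}$$
By the chain rule, $d_j\ge0$ is the conditional divergence of either neighbor given $u_j$. In particular $d_0=0$.

*Odd $j$.* Write $y=u_j$ and $u_{j-1}=y+T_yz$, so that $u_{j+1}=y+T_y(-z)$. Apply Proposition 4 to $(y,z)$ and to $(y,-z)$. Their conditional means are $e$ and $-e$. Using one optimal coupling of $y$ with $\nu$ for both, the parallelogram law gives
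$$\tfrac12W^2(y+e,\nu)+\tfrac12W^2(y-e,\nu)\le2a_j+\mathbb E|e|^2\le2a_j+2d_j.$$
Hence
$$a_{j+1}-2a_j+a_{j-1}\le-\frac\eta5H+8d_j+d_{j-1}+d_{j+1}.\tag{11}$$

*Even $j\ge2$.* Write $u_{j\pm1}=Bu_j\pm v$. Couple $u_j$ with $x^*\sim\pi$ optimally for $W_M$. Given $u_j$, and conditionally independently of $x^*$, couple $v$ optimally with $v^*\sim\mathcal N(0,B)$. Then $v^*$ is independent of $x^*$, so $Bx^*\pm v^*\sim\nu$. By F1, $\mathbb E|v-v^*|^2\le2d_j$. Since $B^2\preceq M$, the parallelogram law gives
$$a_{j+1}-2a_j+a_{j-1}\le2d_j.\tag{12}$$
The same coupling at $j=0$, where $v=v^*$, shows that $a_1\le a_0$.

*Summation.* Put $\bar d=\frac1N\sum_{j=1}^Nd_j$. For $1\le K\le N$,
$$a_K=a_0+K(a_1-a_0)+\sum_{j=1}^{K-1}(K-j)(a_{j+1}-2a_j+a_{j-1}).$$
The weights $K-j$ over odd $j$ sum to $\lfloor K^2/4\rfloor$. Each $d_j$ has total coefficient at most $8$ across (11) and (12). Thus
$$a_K\le a_0-\frac\eta5\lfloor K^2/4\rfloor H+8KN\bar d.$$
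For uniform $K$ and $N\ge2$, we have $\mathbb E\lfloor K^2/4\rfloor\ge(\mathbb EK^2-1)/4\ge N^2/12$ and $\mathbb EK\le3N/4$.

The final draw from $\Pi$ increases neither $W$ nor KL divergence, and $W_M\le W$. Both $W_M^2(\cdot,\pi)$ and $\mathrm{KL}(\cdot\|\pi)$ are convex under mixtures. Averaging over $K$ therefore gives
$$W_M^2(\rho\mathsf P_N,\pi)\le W_M^2(\rho,\pi)-\frac\eta{30}N^2H+12N^2\bar d,\qquad\mathrm{KL}(\rho\mathsf P_N\|\pi)\le H-\bar d.$$
Add $12N^2$ times the second inequality to the first. The terms in $\bar d$ cancel, and $\eta/30\ge12c$. $\blacksquare$

### 4.3 The full run

**Proof of Theorem 1.** Let $w_0=W(\rho_0,\pi)$ and $\rho=\rho_0\mathsf P_1$. Both halves of a Gibbs step are nonexpansive, so $W(\rho,\pi)\le w_0$. Moreover,
$$\mathrm{KL}(\mathcal N(Bx,B)\|\mathcal N(Bx',B))=\tfrac12|x-x'|_B^2.$$
Joint convexity and data processing then give $\mathrm{KL}(\rho\|\pi)\le w_0^2/2$.

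(a) The schedule runs $m=3/c$ cycles at each of the lengths $2,4,8,\dots$. KL divergence does not increase along the run. Summing Proposition 3 over one block of cycles, started from a law $\sigma$, yields
$$\mathcal L_{2N}[\sigma\mathsf P_N^m]=\mathcal L_N[\sigma\mathsf P_N^m]+12cmN^2\,\mathrm{KL}(\sigma\mathsf P_N^m\|\pi)\le\mathcal L_N[\sigma].$$
Within a block, $\mathcal L_N$ is nonincreasing. Consequently,
$$12N_n^2\,\mathrm{KL}(\rho_n\|\pi)\le\mathcal L_2[\rho]\le25w_0^2.$$
The claim follows because $k\le3mN_n$.

(b) Assumption A2 and $N^2\ge1/\alpha$ give $\mathcal L_N\le14N^2\,\mathrm{KL}(\cdot\|\pi)$. By Proposition 3, each cycle multiplies $\mathcal L_N$ by at most $1-6c/7$. Therefore
$$\mathrm{KL}(\rho_n\|\pi)\le\tfrac76(1-6c/7)^n\,\mathrm{KL}(\rho\|\pi)\le w_0^2e^{-cn/2}.\qquad\blacksquare$$

## 5 Discussion

With reflections in place of most draws, the proximal sampler has both guarantees of accelerated proximal optimization. Convexity is the only structure required of $g$, and the bounds hold from a point mass.

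The theorem counts exact proximal operations, and the corollary counts products with $Q$. For separable $g$, a reflection costs $d$ evaluations of a one-dimensional distribution function and its inverse. For general $g$ it requires the flow (1), whose drift is given by the posterior mean denoiser of $e^{-g}$. We do not bound the cost of integrating this flow, and we make no claim about the number of gradient queries to $g$. Our universal constants are also too large to guide tuning in practice.

Two extensions remain open. One is stability under an approximate denoiser. The other is to replace the quadratic by a general smooth convex function while keeping the bounds dimension-free. We used the quadratic form both for the exact augmentation (2) and for the moving metric $M_s$.

## A Properties of the Flow

**Proof of Lemma 1.** (a) The vector field in (1) is smooth and has Lipschitz constant $L_s=s/(1-s^2)$. It therefore generates diffeomorphisms. Write $V=V_{1-s^2}$, with derivatives evaluated at $y+sz$. The heat equation for $e^{-V_\tau}$ gives
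$$\partial_s\ln p_{y,s}=s\,\mathrm{tr}\nabla^2V-s|\nabla V|^2-\langle z,\nabla V\rangle=\frac{\mathrm{div}_z(p_{y,s}\nabla V)}{p_{y,s}}.$$
This is the continuity equation of (1), and $p_{y,0}=\gamma$.

(b) Let $z_u,z'_u$ be two solutions, and put
$$f_u=\nabla V_{1-u^2}(y+uz_u)-\nabla V_{1-u^2}(y+uz'_u).$$
Cocoercivity of the gradient of a smooth convex function gives $\langle z_u-z_u',f_u\rangle\ge|f_u|^2/L_u$. By Cauchy–Schwarz,
$$|z-z'|^2-|z_s-z_s'|^2\ge2\int_0^s\frac{|f_u|^2}{L_u}du\ge\frac{2\,|\int_0^sf_u\,du|^2}{\int_0^sL_u\,du}=\frac{|F_{y,s}z-F_{y,s}z'|^2}{\lambda_s}.$$
In particular, $T_{y,s}$ is 1-Lipschitz.

Differentiating $e^{-V_1(y)}=\int e^{-V(x)}\mathcal N(y,s^2I)(dx)$ in $y$ shows that $p_{y,s}$ has mean $-s\nabla V_1(y)$. Hence $|T_{y,s}z|\le|\nabla V_1(y)|+\mathbb E_{\xi\sim\gamma}|z-\xi|$, which gives the growth bound.

(c) Let $z\sim\gamma$, $X=y+sT_{y,s}z$, and $x\mid X\sim\Pi_{1-t}(X)$, where $t=s^2$. The joint density of $(X,x)$ is proportional to
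$$\exp\Big(-\frac{|X-y|^2}{2t}-\frac{|x-X|^2}{2(1-t)}-g(x)\Big).$$
Thus
$$x\sim\Pi(y),\qquad X\mid x\sim\mathcal N\big((1-t)y+tx,\;t(1-t)I\big).\tag{13}$$
Since $\nabla V(X)=\mathbb E[X-x\mid X]/(1-t)$, we get
$$\mathbb E|\nabla V(X)|\le\mathbb E|y-x|+\sqrt{d/(1-t)}.$$
This is integrable in $s$, so $T_{y,s}z$ converges for almost every $z$. The maps are all 1-Lipschitz, so they converge locally uniformly to a 1-Lipschitz map $T_y$. By (13), $y+T_yz\sim\Pi(y)$.

Let $E$ be the set where $T_y$ is differentiable with nonsingular derivative. By the area formula, the critical points of $T_y$ have a Lebesgue-null image. Since $\Pi(y)$ has a density, Rademacher's theorem gives $\gamma(E)=1$.

Suppose two distinct points of $E$ have the same image $v$. On small disjoint balls around them, $T_y$ has Brouwer degree $\pm1$ at $v$. By locally uniform convergence, so does $T_{y,s}$ for $s$ near $1$. Then $T_{y,s}$ takes the value $v$ in both balls, which contradicts (a). Hence $T_y$ is injective on $E$. $\blacksquare$

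## B Transport and Entropy Estimates

**Proof of Lemma 5.** Couple $Z$ optimally with a vector $Z'$ that has the law of $T_{y,s}^{-1}\omega$. Then $\mathrm{KL}(Z'\|\gamma)=\mathrm{KL}(\omega\|p_{y,s})$. Let $f=\mathbb E[F_{y,s}Z'-F_{y,s}Z]$. Lemma 1(b) and Jensen's inequality give
$$W^2(Z,Z')\ge W^2(\zeta_0,\omega)+|f|^2/\lambda_s.$$
Also $\mathbb EZ'=e_0+(\mathbb E\omega-\mathbb E\zeta_0)+f$. Substituting both into F2,
$$\tfrac12W^2(\zeta_0,\omega)+\langle e_0,\mathbb E\omega-\mathbb E\zeta_0\rangle\le\mathrm{KL}(\omega\|p_{y,s})+D_0-|e_0|^2-\langle e_0,f\rangle-\frac{|f|^2}{2\lambda_s}.$$
The last three terms sum to at most $\lambda_s|e_0|^2/2$, which is at most $\lambda_sD_0$ by F1. $\blacksquare$

**Proof of Lemma 6.** *Upper bound.* Given $y^*=y$, the law $\mu_y$ of $X^*$ has a potential with Hessian at most $(1/t+\ell)I=(\ell/t)I$. Translation preserves differential entropy. So, conditionally on $y$,
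$$\mathrm{KL}(X+r\|\mu_y)+\mathrm{KL}(X-r\|\mu_y)\le2D_y+\frac\ell t|r|^2.$$
Drop the second divergence, average over $y$, and use (3). The chain rule gives
$$H_s\le\widehat H:=\mathrm{KL}\big((y,Y)\,\|\,(y^*,X^*)\big)\le H+D+\frac{2D}t\le\frac{4H}t.\tag{14}$$

*Lower bound.* Conditionally on $y$, F1 and Lemma 1 give
$$W(Y,\mu_y)\le s\sqrt{2D_y}+(1-s)|e|\le\sqrt{2D_y},\qquad W(x,\Pi(y))\le\sqrt{2D_y}.$$
By (13), the nonexpansive kernel $\Pi_{1-t}$ sends $\mu_y$ to $\Pi(y)$, and hence $\pi_s$ to $\pi$. Let $\rho'$ be the image of the law of $Y$ under this kernel. Then
$$W^2(x,\rho')\le8D,\qquad\mathrm{KL}(\rho'\|\pi)\le H_s.$$

Couple $x'\sim\rho'$ optimally with $x$, conditionally independently of $y$ given $x$. Let $q_x$ be the law of $y$ given $x$, and put $D'_x=\mathrm{KL}(q_x\|\mathcal N(Bx,B))$, so that $\mathbb ED'_x=D'$. Then
$$\mathrm{KL}(q_x\|\mathcal N(Bx',B))=D'_x+\langle x-x',m_{q_x}-Bx\rangle+\tfrac12|x-x'|_B^2\le2D'_x+|x-x'|^2,$$
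where the last step uses $|m_{q_x}-Bx|^2\le2D'_x$ from F1. Data processing, the chain rule and convexity now give
$$H-D=\mathrm{KL}(y\|\nu)\le\mathrm{KL}((x',y)\|\bar\pi)\le H_s+2D'+8D.$$

*Conditional mean.* The conditional divergence of $y$ given $Y$ from the Gaussian in (4) equals $\widehat H-H_s$. That Gaussian has covariance at most $tI$. By F1, (14) and the lower bound,
$$\mathbb E\big|\mathbb E[y\mid Y]-C_tY\big|^2\le2t(\widehat H-H_s)\le2t(10D+2D')+4D\le24\delta.\qquad\blacksquare$$

## C Proofs of the Complexity Bounds

**Proof of Proposition 2.** For the target $\mathcal N(\theta,1/\alpha)$, a draw from $\Pi_\tau(y)$ is Gaussian with mean $(y/\tau+\alpha\theta)/(1/\tau+\alpha)$ and variance $1/(1/\tau+\alpha)$. The KL divergence between the cases $\theta=0$ and $\theta=2/\sqrt\alpha$ is $2\alpha/(1/\tau+\alpha)\le2\alpha h$.

By the chain rule and Pinsker's inequality, the two output laws are within total variation $\sqrt{n\alpha h}$. The two targets are at total variation distance greater than $2/3$. Hence $\sqrt{n\alpha h}\ge2/3-2/12=1/2$. $\blacksquare$

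**Proof of Corollary 1.** Take $h=1/(2L)$, so that $0\preceq Q\preceq I/2$ after rescaling. By Theorem 1(b) and Pinsker's inequality, $n=O(\Lambda)$ cycles of length $O(1+\sqrt\kappa)$ reach total variation $\epsilon/2$.

Operations involving $\Pi$ or $R_y$ use no product with $Q$, and each reflection $2Bx-y$ uses one. It remains to implement the $n+1$ draws from $\mathcal N(Bx,B)$.

Let $p$ be the degree-$j$ Taylor polynomial of $\sqrt{1-q}$. Its error on $[0,1/2]$ is at most $2^{-j}$. For $\xi\sim\gamma$, the vector $Bx+p(Q)\xi$ costs $j+1$ products. Its covariance commutes with $B$, and the ratios of corresponding eigenvalues are $1+O(2^{-j})$. Its total variation distance from $\mathcal N(Bx,B)$ is therefore $O(\sqrt d\,2^{-j})$, uniformly in $x$. Taking $j=O(\Lambda)$ makes the sum of these errors at most $\epsilon/2$. $\blacksquare$
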